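\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{One neighbourhood is enough: a short convergence proof\\
for the non-convex linearised Bregman iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Benning, Betcke, Ehrhardt and Sch\"onlieb that the linearised Bregman iteration for a smooth, non-convex objective has finite length and converges to a critical point, provided that the Bregman function has locally bounded subgradients and a surrogate objective has the Kurdyka-\L ojasiewicz property. The proof uses this property at a single point and adds up only the steps that end near that point. It requires no analysis of the set of limit points, no uniformised Kurdyka-\L ojasiewicz inequality and no recursion between consecutive steps. It also shows that the finite length property holds without any lower bound on the stepsizes.
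\end{abstract}

\section{Introduction}
The Kurdyka-\L ojasiewicz (KL) inequality \cite{lojasiewicz,kurdyka} is the standard tool for proving that the iterates of a non-convex descent method converge. It has been applied to gradient methods \cite{absil}, to proximal methods \cite{attouchbolte} and to splitting and block coordinate schemes \cite{abs,bst,frankel}. Benning, Betcke, Ehrhardt and Sch\"onlieb \cite{bbes} used it to extend the linearised Bregman iteration \cite{yin} to non-convex objectives. Their main theorem, together with its corollary, states that the primal iterates have finite length and converge to a critical point. The method has since been studied for relatively smooth objectives in \cite{zhang}.

The proof in \cite{bbes} adapts the scheme of Bolte, Sabach and Teboulle \cite{bst}. It begins with two estimates for a single iteration. Three lemmas then describe the set of limit points, and a further lemma, quoted from \cite{bst}, makes the KL inequality uniform around this set. Finally, a recursion between consecutive step lengths is derived and summed. The same stages (limit set, uniformisation, recursion) appear in the analysis of a closely related difference-of-convex algorithm \cite{liu}, and in the proofs of the abstract theorems that allow for auxiliary variables, \cite[Theorem 10]{ochs} and \cite[Theorem 5]{bonettini}. They also appear in the most concise treatment of descent sequences that we know, due to Lewis and Tian \cite[Theorems 5.4 and 6.5]{lewistian}.

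In this paper, we replace these three stages by two observations. If a bounded sequence has infinite length, then some point has infinite length in each of its neighbourhoods. On the other hand, the steps that end in one KL neighbourhood have finite total length, however often the sequence leaves and returns. The second observation rests on a case distinction that goes back to Attouch and Bolte \cite{attouchbolte}, who compare each step with a fixed fraction of the preceding one. We compare it with all earlier visits to the neighbourhood, so that it no longer matters where the preceding iterate lies.

Our main contribution is the resulting proof, which takes little more than a page and relies only on the textbook facts collected in the appendix. As a by-product, the lower bound on the stepsizes used in \cite{bbes} can be dropped from the finite length property, and can be weakened to non-summability for the criticality of the limit.

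The paper is organised as follows. Section \ref{sec:motivation} explains the obstacle that the dual variable poses. Section \ref{sec:linbreg} states the algorithm and the assumptions. Section \ref{sec:globconv} contains the proof, followed by the extension to vanishing stepsizes, and Section \ref{sec:conclusions} concludes.

\section{Motivation}\label{sec:motivation}
For many descent methods one can work at a single limit point by showing inductively that the iterates never leave its KL neighbourhood \cite{absil,abs}. This requires the decrease of the KL function to control the movement of its whole argument. For the linearised Bregman iteration, however, the KL function depends on a primal variable $u^k$ and on a dual variable $q^k$, and its decrease controls only the former.

As an example, take the objective $E(u) = \frac{1}{2}(u - 1/N)^2$ on $\R$ for a positive integer $N$, and the Bregman function $R(u) = |u|$. With unit stepsizes and $u^0 = q^0 = 0$, Algorithm \ref{alg:linbreg} below produces
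\begin{align*}
u^k = 0 \qquad \text{and} \qquad q^k = k/N \qquad \text{for } 0 \leq k \leq N \, .
\end{align*}
The dual variable travels a unit distance while neither the primal variable nor the objective changes. A bound on the primal length therefore does not confine the primal-dual pair to a small neighbourhood.

Uniformisation deals with this by enlarging the neighbourhood until it contains every limit point. We keep the small neighbourhood and allow the sequence to leave it.

\section{Linearised Bregman iteration and standing assumptions}\label{sec:linbreg}
We work in the setting of \cite{bbes}. Throughout, the objective $E : \R^n \rightarrow \R$ is differentiable with $L$-Lipschitz gradient, is bounded from below and has bounded level sets $\{ u \, | \, E(u) \leq c \}$. The function $R : \R^n \rightarrow \R \cup \{ \infty \}$ is proper, lower semi-continuous and convex. The stepsizes satisfy
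\begin{align}
0 < \tau^k \leq T \quad \text{for all } k \in \N \, , \qquad \text{where} \quad LT < 2 \, . \label{eq:stepsize}
\end{align}
This is the condition of \cite{bbes}, where $T$ is written as $2/(L + 2\rho_1)$ with $\rho_1 > 0$.

\begin{algorithm}[ht]
\caption{Linearised Bregman iteration \cite{bbes}}
\label{alg:linbreg}
\begin{algorithmic}
\STATE{Choose $u^0 \in \R^n$ and $q^0 \in \partial R(u^0)$}
\FOR{$k = 0, 1, \ldots$}
\STATE{$u^{k + 1} = (I + \tau^k \partial R)^{-1}\left( u^k + \tau^k ( q^k - \nabla E(u^k) ) \right)$}
\STATE{$q^{k + 1} = q^k - (u^{k + 1} - u^k)/\tau^k - \nabla E(u^k)$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

By the characterisation \eqref{eq:prox} of the proximal mapping, the iterates of Algorithm \ref{alg:linbreg} satisfy
\begin{align}
q^k \in \partial R(u^k) \qquad \text{and} \qquad q^{k + 1} - q^k = - \frac{u^{k + 1} - u^k}{\tau^k} - \nabla E(u^k) \label{eq:iteration}
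\end{align}
for all $k \in \N$. These two relations are all that we use about the algorithm. The convergence result needs one more assumption on $R$.

\begin{definition}[Locally bounded subgradients]
The function $R$ has \emph{locally bounded subgradients} if $\bigcup_{u \in B} \partial R(u)$ is bounded for every compact set $B \subset \R^n$.
\end{definition}

\section{A short proof of global convergence for Algorithm \ref{alg:linbreg}}\label{sec:globconv}
The KL assumption of \cite{bbes} concerns the following function.

\begin{definition}[Surrogate objective \cite{bbes}]
The \emph{surrogate objective} is the lower semi-continuous function $F : \R^n \times \R^n \rightarrow \R \cup \{ \infty \}$ given by
\begin{align*}
F(x, y) := E(x) + R(x) + R^\ast(y) - \langle x, y \rangle \, .
\end{align*}
\end{definition}

The Fenchel--Young inequality \eqref{eq:fenchel} gives $F(x, y) \geq E(x)$, and the sum rule \eqref{eq:sumrule} gives
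\begin{align}
\partial F(x, y) = \big( \nabla E(x) + \partial R(x) - y \big) \times \big( \partial R^\ast(y) - x \big) \, . \label{eq:subdiff}
\end{align}
For $k \geq 1$ we denote the state after the $k$-th step, the length of that step and its speed by
\begin{align*}
s^k := (u^k, q^{k - 1}) \, , \qquad d_k := \| u^k - u^{k - 1} \| \, , \qquad v_k := d_k / \tau^{k - 1} \, .
\end{align*}
Note that $d_k \leq T v_k$. The next lemma is a variant of the sufficient decrease property and the subgradient bound of \cite{bbes}, expressed in terms of the speed.

\begin{lemma}[One-step estimates]\label{lem:onestep}
Let $\theta := 1 - LT/2 > 0$ and $C := 1 + (L + 1)T$. Then for all $k \geq 1$ we have
\begin{align}
E(u^k) \leq F(s^k) &\leq E(u^{k - 1}) - \theta \, d_k v_k \, , \label{eq:decrease} \\
\dist(0, \partial F(s^k)) &\leq C v_k \, . \label{eq:slope}
\end{align}
\end{lemma}
\begin{proof}
Let $h := u^k - u^{k - 1}$. We already know $E(u^k) \leq F(s^k)$. Using in turn the equality case of \eqref{eq:fenchel} for $q^{k - 1} \in \partial R(u^{k - 1})$, the subgradient inequality for $q^k \in \partial R(u^k)$, the update \eqref{eq:iteration} and the descent lemma \eqref{eq:descent}, we obtain
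\begin{align*}
F(s^k) &= E(u^k) + R(u^k) - R(u^{k - 1}) - \langle q^{k - 1}, h \rangle \\
&\leq E(u^k) + \langle q^k - q^{k - 1}, h \rangle \\
&= E(u^k) - \langle \nabla E(u^{k - 1}), h \rangle - d_k v_k \\
&\leq E(u^{k - 1}) + \tfrac{L}{2} d_k^2 - d_k v_k \, .
\end{align*}
With $d_k \leq T v_k$ this proves \eqref{eq:decrease}. Since $q^k \in \partial R(u^k)$ and $u^{k - 1} \in \partial R^\ast(q^{k - 1})$, Equation \eqref{eq:subdiff} shows that $\partial F(s^k)$ contains
\begin{align*}
\big( \nabla E(u^k) + q^k - q^{k - 1}, \, -h \big) = \big( \nabla E(u^k) - \nabla E(u^{k - 1}) - h / \tau^{k - 1}, \, -h \big) \, .
\end{align*}
The norm of this vector is at most $L d_k + v_k + d_k \leq C v_k$.
\end{proof}

We can now pass directly to the main theorem.

\begin{theorem}[Finite length property]\label{thm:finitelength}
Let $F$ be a KL function (Definition \ref{def:kl}), and let $R$ have locally bounded subgradients. Then the iterates of Algorithm \ref{alg:linbreg} with stepsizes \eqref{eq:stepsize} satisfy
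\begin{align*}
\sum_{k = 0}^\infty \| u^{k + 1} - u^k \| < \infty \, .
\end{align*}
\end{theorem}
\begin{proof}
Assume that $\sum_k d_k = \infty$. By \eqref{eq:decrease}, the values $E(u^0) \geq F(s^1) \geq E(u^1) \geq F(s^2) \geq \ldots$ decrease to a limit $e \in \R$, and $f_k := F(s^k) - e$ satisfies
\begin{align}
f_{k - 1} - f_k \geq \theta \, d_k v_k \qquad \text{for all } k \geq 2 \, . \label{eq:gap}
\end{align}
The right-hand side is positive infinitely often, so $f_k > 0$ for all $k$.

\emph{Choice of the neighbourhood.} The $u^k$ lie in a level set of $E$ and $R$ has locally bounded subgradients, so the $s^k$ lie in a compact set. Hence there is a point $\overline{s} = (\overline{u}, \overline{q})$ with
\begin{align}
\sum_{k \, : \, s^k \in U} d_k = \infty \qquad \text{for every neighbourhood $U$ of $\overline{s}$} \, , \label{eq:heavy}
\end{align}
as otherwise finitely many open sets, each with a finite sum, would cover that compact set. In particular, a subsequence of $\{ s^k \}$ converges to $\overline{s}$. Continuity of $E$ and lower semi-continuity of $F$ give $e = E(\overline{u}) \leq F(\overline{s}) \leq e$. Thus $F(\overline{s}) = e$, and \eqref{eq:fenchel} is an equality at $\overline{s}$, so that $\partial F(\overline{s}) \neq \emptyset$ by \eqref{eq:subdiff}. Let $U$, $\eta$ and $\varphi$ be given by the KL property at $\overline{s}$, and let $K := \{ k \, | \, s^k \in U, \ f_k < \eta \}$. Then $\sum_{k \in K} d_k = \infty$ by \eqref{eq:heavy} and $f_k \rightarrow 0$, and \eqref{eq:kl} and \eqref{eq:slope} yield
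\begin{align}
C v_j \, \varphi'(f_j) \geq 1 \qquad \text{for all } j \in K \, . \label{eq:visit}
\end{align}

\emph{Length inside the neighbourhood.} Call $k \in K$ a \emph{record} if $v_k < v_j / 2$ for all $j \in K$ with $j < k$. The first record is $l := \min K$, and the speed at least halves from one record to the next. As $d_k \leq T v_k$, the records contribute at most $2 T v_l$ to $\sum_{k \in K} d_k$.

If $k \in K$ is not a record, there is a $j \in K$ with $j < k$ and $v_k \geq v_j / 2$. Since $0 < f_k \leq f_{k - 1} \leq f_j < \eta$, the concavity of $\varphi$, \eqref{eq:gap} and \eqref{eq:visit} imply
\begin{align*}
\varphi(f_{k - 1}) - \varphi(f_k) \geq \varphi'(f_j) \, (f_{k - 1} - f_k) \geq \theta \, d_k v_k \, \varphi'(f_j) \geq \frac{\theta}{2C} \, d_k \, .
\end{align*}
The differences on the left are non-negative for all $k > l$, and their sum is at most $\varphi(f_l)$. Altogether,
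\begin{align*}
\sum_{k \in K} d_k \leq 2 T v_l + \frac{2C}{\theta} \, \varphi(f_l) < \infty \, ,
\end{align*}
which is a contradiction.
\end{proof}

For the criticality of the limit we add the lower bound on the stepsizes that enters the analysis of \cite{bbes} through its subgradient bound.

\begin{corollary}[Convergence]\label{cor:convergence}
In the situation of Theorem \ref{thm:finitelength}, let $\inf_k \tau^k > 0$. Then $\{ u^k \}_{k \in \N}$ converges to a point $\overline{u}$ with $\nabla E(\overline{u}) = 0$.
\end{corollary}
\begin{proof}
A sequence of finite length has a limit $\overline{u}$, so \eqref{eq:iteration} gives $q^{k + 1} - q^k \rightarrow -\nabla E(\overline{u})$. The arithmetic means $(q^k - q^0)/k$ of these differences have the same limit. They also tend to zero, because $\{ q^k \}_{k \in \N}$ is bounded.
\end{proof}

This completes the proof of the global convergence result of \cite[Section 4]{bbes}.

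\begin{remark}
Several ingredients above are not new. Bounding a length by a telescoping sum of values of $\varphi$ is the classical idea of \L ojasiewicz and Kurdyka \cite{lojasiewicz,kurdyka}. A finite cover is also used to prove the uniformised KL property \cite[Lemma 6]{bst}, where it serves to merge the local inequalities along the set of limit points. Here it only selects the point $\overline{s}$. Corollary \ref{cor:convergence} rests on the observation from \cite{bbes} that a non-critical limit would make $q^k$ grow linearly. Taking arithmetic means replaces the explicit estimates given there.
\end{remark}

\subsection{Global convergence in the absence of a lower stepsize bound}
Theorem \ref{thm:finitelength} holds for all stepsizes in $(0, T]$. In comparison, the parameter conditions of \cite{frankel,ochs,bonettini} also admit vanishing stepsizes, but for the estimates of Lemma \ref{lem:onestep} they require the ratios $\tau^k / \tau^{k - 1}$ to be bounded.

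Criticality of the limit does need some condition. For $R = 0$, $E(u) = u^2/2$, $u^0 = 1$ and summable $\tau^k \in (0, 1)$, the iterates converge to the non-critical point $\prod_k (1 - \tau^k) > 0$. The following supplement, which is not needed for the result of \cite{bbes}, shows that summability is the only obstruction.

\begin{proposition}[Non-summable stepsizes]
Corollary \ref{cor:convergence} remains true if $\inf_k \tau^k > 0$ is replaced by $\sum_k \tau^k = \infty$.
\end{proposition}
\begin{proof}
By Theorem \ref{thm:finitelength} the $u^k$ converge to some $\overline{u}$, so the $q^k$ and the numbers $a_k := \langle q^k, \nabla E(u^k) \rangle$ are bounded. Convexity of $R$ gives $\langle q^{k + 1} - q^k, u^{k + 1} - u^k \rangle \geq 0$. Taking the inner product of \eqref{eq:iteration} with $q^{k + 1} - q^k$, we therefore find
\begin{align*}
\| q^{k + 1} - q^k \|^2 &\leq - \langle q^{k + 1} - q^k, \nabla E(u^k) \rangle \\
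&= a_k - a_{k + 1} + \langle q^{k + 1}, \nabla E(u^{k + 1}) - \nabla E(u^k) \rangle \\
&\leq a_k - a_{k + 1} + L \, \| q^{k + 1} \| \, d_{k + 1} \, .
\end{align*}
The right-hand side has bounded partial sums. Hence $q^{k + 1} - q^k \rightarrow 0$, and \eqref{eq:iteration} shows $v_{k + 1} \rightarrow \| \nabla E(\overline{u}) \|$. This limit is zero, since $\sum_k \tau^k v_{k + 1} = \sum_k d_{k + 1} < \infty$ while $\sum_k \tau^k = \infty$.
\end{proof}

\section{Conclusions \& Outlook}\label{sec:conclusions}
We have derived the global convergence of the non-convex linearised Bregman iteration from one lemma about a single step and the KL inequality at a single point. The argument does not ask where the iterates are between their visits to the KL neighbourhood, which is why the drift of the dual variable causes no difficulty.

The algorithm enters the length estimate only through \eqref{eq:slope} and \eqref{eq:gap}, so the same reasoning may shorten the analysis of other methods with auxiliary variables. It does rely on the boundedness of these variables. The question raised in \cite{bbes} of whether the primal iterates converge when the subgradients are unbounded is not addressed here.

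\appendix
\section{Mathematical preliminaries}
This appendix lists the definitions and standard facts used above.

Let $R$ be proper, lower semi-continuous and convex. We write $y \in \partial R(x)$ if $R(z) \geq R(x) + \langle y, z - x \rangle$ for all $z \in \R^n$. The convex conjugate $R^\ast(y) := \sup_x \{ \langle x, y \rangle - R(x) \}$ is again proper, lower semi-continuous and convex, and the \emph{Fenchel--Young inequality}
\begin{align}
R(x) + R^\ast(y) \geq \langle x, y \rangle \label{eq:fenchel}
\end{align}
holds for all $x, y \in \R^n$. Equality in \eqref{eq:fenchel} is equivalent to $y \in \partial R(x)$, and also to $x \in \partial R^\ast(y)$ \cite[Theorems 12.2 and 23.5]{rockafellar}.

For $\tau > 0$ and $z \in \R^n$, the \emph{proximal mapping} $(I + \tau \partial R)^{-1}$ sends $z$ to the unique point $x$ with
\begin{align}
(z - x)/\tau \in \partial R(x) \, ; \label{eq:prox}
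\end{align}
see \cite[Theorem 31.5]{rockafellar}.

Integrating the $L$-Lipschitz gradient of $E$ along a segment gives the \emph{descent lemma}
\begin{align}
E(x + h) \leq E(x) + \langle \nabla E(x), h \rangle + \frac{L}{2} \| h \|^2 \qquad \text{for all } x, h \in \R^n \, . \label{eq:descent}
\end{align}

For non-convex functions, $\partial$ denotes the limiting subdifferential. We only need the \emph{sum rule}
\begin{align}
\partial (G + H) = \nabla G + \partial H \label{eq:sumrule}
\end{align}
for $G$ continuously differentiable and $H$ proper, lower semi-continuous and convex, where $\partial H$ is the convex subdifferential \cite[Exercise 8.8 and Proposition 8.12]{rw}. The choice $G(x, y) = E(x) - \langle x, y \rangle$ and $H(x, y) = R(x) + R^\ast(y)$ gives \eqref{eq:subdiff}.

Finally, we state the KL property in the form assumed in \cite{bbes}. Here $\dist(0, A) := \inf_{a \in A} \| a \|$, with $\inf \emptyset = \infty$.

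\begin{definition}[Kurdyka-\L ojasiewicz property]\label{def:kl}
A proper, lower semi-continuous function $F$ has the \emph{KL property} at $\overline{s}$ if there are a neighbourhood $U$ of $\overline{s}$, a constant $\eta \in (0, \infty]$ and a continuous concave function $\varphi : [0, \eta) \rightarrow [0, \infty)$ with $\varphi(0) = 0$, continuously differentiable on $(0, \eta)$ with $\varphi' > 0$, such that
\begin{align}
\varphi'\big( F(s) - F(\overline{s}) \big) \, \dist(0, \partial F(s)) \geq 1 \tag{KL} \label{eq:kl}
\end{align}
for all $s \in U$ with $0 < F(s) - F(\overline{s}) < \eta$. It is a \emph{KL function} if it has this property at every $\overline{s}$ with $\partial F(\overline{s}) \neq \emptyset$.
\end{definition}

\end{document}
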